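# ON THE RATES THAT ALGORITHMS CAN REACH IN NON-LINEAR APPROXIMATION WITH SCHAUDER BASES

Claude

*Autonomous unpublished manuscript*

Consider a Schauder basis with an upper $\ell_p$ estimate and a lower $\ell_q$ estimate, $1<p<q<\infty$, and the class $\mathcal A^\alpha_s$ of elements whose best $m$-term error is of order $m^{-\alpha}$. We determine, in two models of computation, how much of the rate $\alpha$ an algorithm can guarantee for such bases. The critical exponent is

$$\beta=\max\Big\{\alpha-\frac1p+\frac1q,\ \frac{q'}{p'}\,\alpha\Big\}.$$

One convex minimization reaches this rate and defines a class lying between $\mathcal A^\alpha_s$ and $\mathcal A^\beta_s$. No deterministic pursuit algorithm that inspects polynomially many basis elements guarantees a better rate. If NP is not contained in quasi-polynomial time and the parameters are rational, much more is true. There is a single basis, of a Hilbert space when $p=2$, for which no quasi-polynomial time algorithm of any kind exceeds the rate $\beta$, and no quantity computable in such time describes $\mathcal A^\alpha_s$ with a smaller loss in the exponent. The complexity assumption is necessary. Under it, thresholding and the two-sided embedding of Gribonval and Nielsen are optimal for this basis when $\alpha\ge 1/q'$.

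Key words and phrases: best m-term approximation, approximation class, conditional Schauder basis, thresholding, matching pursuit, computational complexity, lossless expander.

## 1. Introduction

Let $\mathcal S=\{g_k\}_{k\ge1}$ be a Schauder basis of a real Banach space $X$. We assume that it is quasi-normed, that is, the norms $\|g_k\|$ stay between two positive constants. Write $c(f)=\{c_k(f)\}$ for the coefficients of $f\in X$, and $\sigma_m(f)$ for the distance from $f$ to the linear combinations of at most $m$ basis elements. For $\alpha>0$ and $0<s\le\infty$, the *approximation class* $\mathcal A^\alpha_s(\mathcal S)$ is defined by the finiteness of

$$\|f\|_{\mathcal A^\alpha_s}:=\|f\|+\|\{\sigma_m(f)\}_{m\ge1}\|_{\ell_{1/\alpha,s}}. \tag{1}$$

Here $\|a\|_{\ell_{\tau,s}}=\big(\sum_m[m^{1/\tau}a_m^\star]^s/m\big)^{1/s}$, with a supremum for $s=\infty$, and $a^\star$ is the decreasing rearrangement of $|a|$.

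Two questions are basic. Can membership in $\mathcal A^\alpha_s$ be recognized? Can approximants with error $O(m^{-\alpha})$ be found? For an orthonormal basis both are settled by sorting the coefficients (Stechkin; DeVore and Temlyakov [7]). For a general basis one starts from estimates

$$\|c(f)\|_{\ell_{q,\infty}}\lesssim\|f\|, \tag{2}$$

$$\|f\|\lesssim\|c(f)\|_{\ell_{p,1}}. \tag{3}$$

In a uniformly convex and uniformly smooth space they always hold for some $1<p\le q<\infty$ [12]. Let $\mathcal K^\tau_s(\mathcal S)$ be the space of $f$ with $c(f)\in\ell_{\tau,s}$. Gribonval and Nielsen proved the following.

**Theorem 1.1 ([10]).** *If (2) and (3) hold, then*

$$\mathcal K^{\tau_p}_s(\mathcal S)\hookrightarrow\mathcal A^\alpha_s(\mathcal S)\hookrightarrow\mathcal K^{\tau_q}_s(\mathcal S),\qquad \frac1{\tau_p}=\alpha+\frac1p,\quad\frac1{\tau_q}=\alpha+\frac1q.$$

Put $\delta=1/p-1/q$. For $\alpha>\delta$ this gives $\mathcal A^\alpha_s\hookrightarrow\mathcal K^{\tau_q}_s\hookrightarrow\mathcal A^{\alpha-\delta}_s$. Sorting thus answers both questions with a loss of $\delta$ in the rate.

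The sharpness results of [10], and the later embeddings and Lebesgue-type inequalities in [9, 5, 3], concern the size of the coefficients and algorithms based on it. They leave open whether another description, or another algorithm, could remove the loss. Temlyakov [19] poses the design of a practical algorithm comparable to best $m$-term approximation as a fundamental problem, and gives upper bounds for the Chebyshev greedy algorithm.

In the other direction, sparse approximation with general matrices is computationally hard [16, 6], even approximately [1, 8]. Under a small-set expansion hypothesis, the dependence of the sparsity on the condition number cannot be a sublinear power [15]. These results do not control a basis constant or the estimates (2) and (3), and they yield no exponent for the classes (1).

Our purpose is to show that the loss cannot be removed, and to find its exact size. The best rate that can be guaranteed is

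$$\beta=\beta(\alpha):=\max\Big\{\alpha-\delta,\ \frac{q'}{p'}\alpha\Big\}=\begin{cases}\alpha q'/p', & \alpha\le1/q',\\ \alpha-\delta,&\alpha\ge1/q',\end{cases} \tag{4}$$

where $p'$ and $q'$ are the conjugate exponents.

Section 3 shows that the rate $\beta$ can be reached. Section 4 contains the main results, the two matching lower bounds. The first concerns pursuit algorithms and needs no hypothesis. The second concerns all algorithms running in quasi-polynomial time, and holds exactly when NP is not contained in quasi-polynomial time. Both come from a construction that places an arbitrary homogeneous linear system inside a Schauder basis at all scales at once. Section 5 builds the linear system needed for the second bound, and Section 6 gives some consequences.

## 2. Notations and definitions

Throughout, $1<p\le q<\infty$. The number of non-zero entries of $x$ is $\|x\|_0$. The symbol $\lesssim$ hides a constant that may depend on the exponents, on the basis constant, and on the constants in the assumed estimates. The symbol $\hookrightarrow$ denotes an inclusion together with the corresponding inequality.

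**Definition 2.1.** Let $\Lambda_m(f)$ be the set of indices of the $m$ largest coefficients of $f$ in modulus, with ties broken by the smaller index. The *relaxed error* of $f$ is

$$\rho_m(f):=\inf_z\Big\{\big\|f-\sum_kz_kg_k\big\|+m^{-1/p'}\sum_{k\notin\Lambda_m(f)}|z_k|\Big\}, \tag{5}$$

where $z$ runs over the finitely supported sequences. The class $\mathcal R^\alpha_s(\mathcal S)$ is defined by (1) with $\rho_m$ in place of $\sigma_m$.

The sequence $\rho_m(f)$ is non-increasing, and (5) is a convex problem. We now describe the two models of computation.

**Definition 2.2.** Let $g_1,\dots,g_N$ be a basis of a subspace of $\ell_p$, and put $\Theta(z)=\|\sum z_kg_k\|^p$. A *pursuit* is a deterministic procedure which receives $N$, $m$, the norms $\|g_k\|$ and the coefficients of $f$. The indices in the support of $c(f)$ are *open* from the start, and the procedure opens further indices adaptively. At each stage it knows the value and the full gradient of $\Theta$ at every $z$ supported on the open indices. It ends by returning an $m$-term approximant. Its *cost* is the number of further indices opened. All computation is free.

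**Remark 2.1.** In a Hilbert space a pursuit knows all the products $\langle f,g_k\rangle$, and opening an index reveals a whole row of the Gram matrix. Thresholding, matching pursuit, orthogonal matching pursuit and the Chebyshev greedy algorithm are pursuits of cost at most $m$.

In the second model the algorithm sees everything, and only its running time is restricted. Whenever running times are discussed, $p$, $q$ and $\alpha$ are rational.

**Definition 2.3.** The basis $\mathcal S$ is *rational* if $X$ is a closed subspace of $\ell_p$ and each $g_k$ is a finitely supported rational vector. A *presentation* of $f=\sum_{k\in J}c_kg_k$ consists of the finite interval $J$, the non-zero entries of all $g_k$ with $k\in J$, and the rational numbers $c_k$. Integers are written in binary. An algorithm is *efficient* if it is deterministic and takes time $\exp((\log L)^{O(1)})$ on inputs of length $L$.

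**Definition 2.4.** Let $\mathcal S$ be rational and $\gamma>0$.

1. The rate $\gamma$ is *attainable* on $\mathcal A^\alpha_s(\mathcal S)$ if an efficient algorithm, given a presentation of $f$ and $m\le|J|$, returns a combination $h$ of at most $m$ of the $g_k$, $k\in J$, with $\|f-h\|\le Cm^{-\gamma}\|f\|_{\mathcal A^\alpha_s}$.

2. The rate $\gamma$ is *certifiable* on $\mathcal A^\alpha_s(\mathcal S)$ if an efficient algorithm, given a presentation of $f$, returns a number $\mathcal N$ with $C^{-1}\|f\|_{\mathcal A^\gamma_\infty}\le\mathcal N\le C\|f\|_{\mathcal A^\alpha_s}$.

The algorithm and the constant $C$ may depend on $\mathcal S$ and on the parameters.

**Remark 2.2.**

1. If a smoothness space with an efficiently computable norm lies between $\mathcal A^\alpha_s$ and $\mathcal A^\gamma_\infty$, then $\gamma$ is certifiable. A computable characterization of $\mathcal A^\alpha_s$ would make $\alpha$ itself certifiable.

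2. Projections onto intervals of indices are uniformly bounded. Restricting the competitors in $\sigma_m(f)$ or $\rho_m(f)$ to $J$ therefore changes these numbers by a bounded factor only.

3. We write $\mathrm{NP}\not\subset\mathrm{QP}$ for the standard assumption that no efficient algorithm decides the satisfiability of 3CNF formulas. It is the assumption used in [1].

## 3. Approximation at the rate $\beta$ with general Schauder bases

**Theorem 3.1.** *Assume (2). Assume also that either (3) holds or $X$ has Rademacher type $p$. Then for $1\le n\le m$,*

$$\sigma_{2m}(f)\lesssim\rho_m(f)\lesssim\big(1+n^{1/q'}m^{-1/p'}\big)\sigma_n(f). \tag{6}$$

*Consequently, for all $\alpha>0$ and $0<s\le\infty$,*

$$\mathcal A^\alpha_s(\mathcal S)\hookrightarrow\mathcal R^\beta_s(\mathcal S)\hookrightarrow\mathcal A^\beta_s(\mathcal S). \tag{7}$$

**Remark 3.1.** Both branches of this upper bound have predecessors. The rate $\alpha-\delta$ comes from [10]. If the modulus of smoothness of $X$ has power type $p$, the rate $\alpha q'/p'$ follows, up to a logarithm, from [19, Theorem 2.7]. Our proof combines the usual exchange argument for greedy bases [14] with the two-step approximation of [7].

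*Proof of Theorem 3.1.* Write $\Lambda=\Lambda_m(f)$. Given $z$, let $w$ be its restriction to the complement of $\Lambda$, and let $b=\|w\|_1$. For the first inequality it suffices to approximate $\sum w_kg_k$ by $m$ terms with error $\lesssim bm^{-1/p'}$.

Under (3), keep the $m$ largest entries of $w$. The error is at most a constant times

$$\sum_{k\ge1}k^{1/p-1}\frac b{m+k}\lesssim bm^{-1/p'}.$$

Under type $p$ we use Maurey's argument [17]. Take the average of $m$ independent copies of the random vector that equals $b\,\mathrm{sign}(w_k)g_k$ with probability $|w_k|/b$. By symmetrization, its expected distance from $\sum w_kg_k$ is $\lesssim bm^{-1/p'}$.

For the second inequality, let $h=\sum_{k\in B}z_kg_k$ with $|B|=n$, and put $e=c(f-h)$. Choose $B'\subset\Lambda\setminus B$ with $|B'|=|B\setminus\Lambda|$. On $B'$ we have $e_k=c_k(f)$, and these coefficients dominate those of $f$ on $B\setminus\Lambda$. By (2),

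$$\sum_{k\in B\setminus\Lambda}|z_k|\le\sum_{k\in B\setminus\Lambda}\big(|e_k|+|c_k(f)|\big)\le\sum_{k=1}^{2n}e_k^\star\lesssim n^{1/q'}\|f-h\|.$$

This proves (6), and with it the second embedding in (7).

If $\beta=\alpha-\delta$, the choice $n=m$ gives $m^\beta\rho_m\lesssim m^\alpha\sigma_m$. Otherwise, the choice $n=\lceil m^{q'/p'}\rceil$ gives $m^\beta\rho_m\lesssim n^\alpha\sigma_n$, and the sum of $1/m$ over the $m$ corresponding to a given $n$ is $\lesssim1/n$. The first embedding follows in both cases. $\square$

The theorem is constructive in both models.

**Proposition 3.1.**

1. *If $\mathcal S$ is rational and satisfies (2) and (3), then $\beta$ is attainable and certifiable on $\mathcal A^\alpha_s(\mathcal S)$, in polynomial time.*

2. *Let $X$ be a Hilbert space, let $p=2$, and assume only (2). Start orthogonal matching pursuit from the set $\Lambda_m(f)$ and run it for $m$ steps. The resulting $2m$-term approximant has error $\lesssim\rho_m(f)\lesssim m^{-\beta}\|f\|_{\mathcal A^\alpha_s}$.*

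*Proof.* 1. If $f$ has at most $m$ terms, then $\rho_m(f)=0$. Otherwise $\rho_m(f)\gtrsim m^{-1/p'}c^\star_{m+1}(f)$, and the minimizers of (5) over $\mathbb R^J$ satisfy $\|z\|_\infty\lesssim\|f\|$. The ellipsoid method [11] therefore solves (5) over $\mathbb R^J$ within a factor 2 in polynomial time. Thresholding the solution as above gives $2m$ terms with error $\lesssim\rho_m(f)$. For the certificate, compute $\|f\|+\max_{m\le|J|}m^\beta\rho_m(f)$ within a constant factor.

2. We follow [2]. Let $r_n$ be the residual after $n$ steps. It is orthogonal to the selected elements, which include those indexed by $\Lambda_m(f)$. The next element attains $\mu_n=\max_k|\langle r_n,g_k\rangle|$.

Fix $z$, and put $\varepsilon=\|f-\sum z_kg_k\|$, $b=\sum_{k\notin\Lambda_m(f)}|z_k|$ and $a_n=\|r_n\|^2-\varepsilon^2$. Then

$$\|r_n\|^2=\langle r_n,f\rangle\le\varepsilon\|r_n\|+b\mu_n,$$

so $a_n\le2b\mu_n$. Also $a_{n+1}\le a_n-\mu_n^2/C^2$, where $C=\sup_k\|g_k\|$. As long as $a_{n+1}>0$, these inequalities give $1/a_{n+1}\ge1/a_n+(2Cb)^{-2}$. Hence $\|r_m\|^2\le\varepsilon^2+4C^2b^2/m$. $\square$

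## 4. Sharpness results

From now on $p<q$. Let $\mathcal F(C_0)$ be the family of bases of finite-dimensional subspaces of $\ell_p$ that have basis constant at most $C_0$ and satisfy

$$C_0^{-1}\|c\|_q\le\big\|\sum c_kg_k\big\|\le C_0\|c\|_p. \tag{8}$$

These estimates are stronger than (2) and (3). Our first lower bound is unconditional.

**Theorem 4.1.** *There is $C_0=C_0(p,q)$ with the following property. Let $\alpha>0$, $0<s\le\infty$, $\gamma>\beta(\alpha)$ and $0<2\varepsilon<\gamma-\beta(\alpha)$. No pursuit of cost at most $2^{m^\varepsilon}$ has error $O(m^{-\gamma}\|f\|_{\mathcal A^\alpha_s})$ uniformly in $m$, in $f$, and in the basis from $\mathcal F(C_0)$.*

The second covers all efficient methods, including convex programs that use the whole basis.

**Theorem 4.2.** *Let $1<p<q<\infty$ be rational. There is a rational Schauder basis $\mathcal S_{p,q}$ of a subspace of $\ell_p$, satisfying (8), such that for every rational $\alpha>0$ and every $0<s\le\infty$ the following conditions are equivalent:*

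1. *$\mathrm{NP}\not\subset\mathrm{QP}$.*
2. *The attainable rates on $\mathcal A^\alpha_s(\mathcal S_{p,q})$ are exactly the $\gamma\le\beta(\alpha)$.*
3. *The certifiable rates on $\mathcal A^\alpha_s(\mathcal S_{p,q})$ are exactly the $\gamma\le\beta(\alpha)$.*

**Remark 4.1.**

1. For $p=2$ the space is a Hilbert space.

2. Both theorems are worst-case statements. A particular basis may allow a better rate.

3. Our reduction takes quasi-polynomial time, so it gives no lower bound under the weaker assumption $\mathrm P\ne\mathrm{NP}$.

Call a matrix $A$ *contractive* if the absolute values in each row and in each column sum to at most 1. Such a matrix has norm at most 1 on every $\ell_p$. We consider two properties of $A$, where $K\ge1$.

**(Y)** There is $x^*$ with $Ax^*=0$, $x^*(1)=1$, $\|x^*\|_0\le K$ and $\|x^*\|_1\le K$.

**(N)** Each column of $A$ has at most $K$ non-zero entries, and $|x(1)|\le K\|Ax\|_1$ whenever $\|x\|_0\le M$.

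The main construction turns these properties into statements about approximation classes.

**Proposition 4.1.** *There is $C_0=C_0(p,q)$ such that every contractive matrix $A$ and every $M=2^r$, $r\ge1$, determine a basis $\mathcal S(A,M)\in\mathcal F(C_0)$ and a sum $f$ of $M$ of its elements for which*

$$\text{(Y)}\ \Longrightarrow\ \|f\|_{\mathcal A^\alpha_s}\lesssim K^2r^{1/s}M^{1/p+\beta(\alpha)}\quad\text{for all }\alpha,s, \tag{9}$$

$$\text{(N)}\ \Longrightarrow\ \sigma_{M/2}(f)\ge\frac{M^{1/p}}{4K^2}. \tag{10}$$

*If $p$, $q$ and $A$ are rational, the basis is rational and can be computed in time polynomial in $M$ and the size of $A$.*

For Theorem 4.2 we need (Y) and (N) to be hard to tell apart, with $K=M^{o(1)}$. The next proposition, proved in Section 5, provides this.

**Proposition 4.2.** *Let $\varphi$ be a 3CNF formula with at most $2^{\ell-2}$ clauses, and put $M=2^{\ell^3}$. In time $2^{O(\ell^5)}$ one can compute a rational contractive matrix $A_\varphi$ which has (Y) if $\varphi$ is satisfiable and (N) if it is not, with $K=2^{O(\ell^2)}$.*

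We begin with a scalar building block. It is a dyadic Besov norm, a discrete relative of Babenko's weighted trigonometric system. For $v\in\mathbb R^{2^r}$ and $0\le j\le r$, let $\mathsf E_jv$ be obtained by averaging $v$ over the dyadic blocks of length $2^j$. Put $\mathsf E_{r+1}=0$, $\Delta_j=\mathsf E_j-\mathsf E_{j+1}$, and

$$\|v\|_*^p:=\sum_{j=0}^r\big\|2^{-\lfloor j\delta\rfloor}\Delta_jv\big\|_p^p.$$

**Lemma 4.1.** *Uniformly in $r\ge0$, we have $\|v\|_q\lesssim\|v\|_*\lesssim\|v\|_p$ and $\|\mathbf 1\|_*\lesssim2^{r/q}$. If $v'$ is the restriction of $v$ to an initial segment, then $\|v'\|_*\lesssim\|v\|_*$.*

*Proof.* The upper estimate follows from $\|\Delta_j\|\le2$ and $\delta>0$. For the constant vector only the term $j=r$ survives.

Let $[v]_i$ be the largest $\ell_p$ norm of a restriction of $v$ to at most $2^i$ points. Since $\Delta_jv$ is constant on blocks of length $2^j$, we have $[\Delta_jv]_i\le\min\{1,2^{(i-j)/p}\}\|\Delta_jv\|_p$. From $v=\sum_j\Delta_jv$ we get

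$$2^{-i\delta}[v]_i\le\sum_j\min\{2^{(j-i)\delta},2^{(i-j)/q}\}\,2^{-j\delta}\|\Delta_jv\|_p.$$

Young's convolution inequality gives

$$\sum_{i\ge0}\big(2^{-i\delta}[v]_i\big)^p\lesssim\|v\|_*^p. \tag{11}$$

Since $v^\star_{2^i}\le2^{-i/p}[v]_i$, we have $\|v\|_q^q\le\sum_i(2^{-i\delta}[v]_i)^q$. The lower estimate now follows from (11) and $p<q$.

Finally, $\Delta_j$ acts separately on blocks of length at most $2^{j+1}$, and an initial segment splits at most one of them. Thus $\|\Delta_jv'\|_p^p\le\|\Delta_jv\|_p^p+2^p[v]_{j+1}^p$, and (11) applies again. $\square$

*Proof of Proposition 4.1.* Let $A$ have $d$ columns. Let $\Omega=\{0,\dots,M-1\}$, and let $I$ run over the dyadic intervals of $\Omega$, of all lengths $1,2,\dots,M$. A coefficient vector is a family

$$c=(u,\{x_I\}),\qquad u\in\mathbb R^\Omega,\quad x_I\in\mathbb R^d.$$

Its entries are partitioned into *strings*. One string is $u$. The others are the sequences $\{x_I(i)\}_{|I|=2^j}$, read from left to right, for $0\le j\le r$ and $1\le i\le d$. Define

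$$F(c):=u+\sum_Ix_I(1)\frac{\mathbf 1_I}{|I|}\in\mathbb R^\Omega,$$

$$\|c\|^p:=\|F(c)\|_p^p+\sum_I\|Ax_I\|_p^p+\sum_{\text{strings }v}\|v\|_*^p. \tag{12}$$

This is the $\ell_p$ norm of an explicit linear image of $c$. The basis $\mathcal S(A,M)$ consists of the images of the coordinate vectors, in the following order. For $\omega=0,1,\dots,M-1$, list first the coordinate $u(\omega)$ and then the coordinates of all $x_I$ with $\max I=\omega$. We identify elements with their coefficient vectors and set

$$f:=(\mathbf 1_\Omega,0).$$

The claims on rationality and computing time are clear from (12).

*The estimates (8).* Lemma 4.1 and $p<q$ give $\|c\|_q\le(\sum_v\|v\|_q^p)^{1/p}\lesssim\|c\|$. The last two terms of (12) are $\lesssim\|c\|_p^p$. The intervals of length $2^j$ contribute to $F(c)$ a function of norm at most $2^{-j/p'}\|c\|_p$, and these bounds are summable in $j$. Hence $\|c\|\lesssim\|c\|_p$.

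*The basis constant.* Let $c'$ be a non-empty initial part of $c$, and let $u(\omega)$ be the last coordinate of $u$ that it retains. Each string is cut to an initial segment, so Lemma 4.1 controls the last term of (12).

For an interval $I$ not containing $\omega$, we have $x'_I=x_I$ if $I$ lies to the left of $\omega$, and $x'_I=0$ if it lies to the right. For $I\ni\omega$, the vector $x'_I$ is a coordinate restriction of $x_I$. The intervals containing $\omega$ account for one entry of each string other than $u$. By Lemma 4.1,

$$b:=\Big(\sum_{I\ni\omega}\|x_I\|_p^p\Big)^{1/p}\lesssim\|c\|.$$

Now $\sum_I\|Ax'_I\|_p^p\le\sum_I\|Ax_I\|_p^p+b^p$, and

$$\big\|F(c')-\mathbf 1_{[0,\omega]}F(c)\big\|_p\le\sum_{I\ni\omega}|x_I(1)|\,|I|^{-1/p'}\lesssim b.$$

Therefore $\|c'\|\lesssim\|c\|$, with a constant depending only on $p$ and $q$.

*Proof of (9).* Fix $0\le j\le r$ and let $L=M2^{-j}$. Define $h$ by $u=0$, $x_I=2^jx^*$ for $|I|=2^j$, and $x_I=0$ otherwise. It has at most $KL$ terms. The first two terms of (12) vanish at $f-h$, and all strings of $f-h$ are constant. By Lemma 4.1,

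$$\|f-h\|\lesssim M^{1/q}+2^j\|x^*\|_pL^{1/q}\lesssim KML^{-1/q'}.$$

For $K\le n\le M$, choose $L$ with $KL\le n<2KL$. For every $n$ we also have $\sigma_n(f)\le\|f\|\lesssim M^{1/p}$. Together these give

$$\sigma_n(f)\lesssim K^2M^{1/p}\min\{1,M^{1/p'}n^{-1/q'}\},\qquad1\le n\le M,$$

while $\sigma_n(f)=0$ for $n\ge M$. On $[1,M]$, the function $n^\alpha\min\{1,M^{1/p'}n^{-1/q'}\}$ is largest at $n=M^{q'/p'}$ or at $n=M$. Its values there are $M^{\alpha q'/p'}$ and $M^{\alpha-\delta}$. Summing in (1) proves (9).

*Proof of (10).* Let $h=(u,\{x_I\})$ have at most $M/2$ terms. Then $u$ vanishes at $M/2$ or more points, and at each of them

$$1=F(f-h)(\omega)+\sum_{I\ni\omega}\frac{x_I(1)}{|I|}.$$

Sum over these points, and use Hölder's inequality and (N):

$$\frac M2\le M^{1/p'}\|f-h\|+K\sum_I\|Ax_I\|_1.$$

The vectors $Ax_I$ have at most $KM$ non-zero entries in total, so the last sum is at most $(KM)^{1/p'}\|f-h\|$. Thus $M/2\le2K^2M^{1/p'}\|f-h\|$. $\square$

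The first theorem now follows from an adversary argument of the kind familiar in oracle complexity.

*Proof of Theorem 4.1.* Let $m=M/2$ be a large power of 2 and let $t=\lceil m^\varepsilon\rceil+1$. Take a complete binary tree of depth $t$. Attach a variable $x_v$ to each node, the first variable being that of the root, and two further variables $a_\lambda,b_\lambda$ to each leaf $\lambda$. Let the rows of $3A$ be the linear forms

$$x_v-x_{v0}-x_{v1}\quad(v\text{ an inner node}),\qquad x_\lambda-a_\lambda-b_\lambda,\quad a_\lambda+b_\lambda\quad(\lambda\text{ a leaf}).$$

These forms add up to the root variable. So $A$ is contractive and has (N) with $K=3$.

Let $A^\lambda$ be obtained by changing $a_\lambda+b_\lambda$ to $a_\lambda-b_\lambda$ at the single leaf $\lambda$. It has (Y) with $K=t+3$: put 1 on the path from the root to $\lambda$, and $a_\lambda=b_\lambda=1/2$.

Run the pursuit on $f$ with the basis $\mathcal S(A,M)$, and let $h$ be its output. Since $2^t>2^{m^\varepsilon}+m$, there is a leaf $\lambda$ such that no copy of $a_\lambda$ or $b_\lambda$ is opened or used in $h$.

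Replacing $A$ by $A^\lambda$ does not change the norms of the basis elements. At a point where all these copies vanish, it changes neither $\Theta$ nor its gradient, because $p>1$. The pursuit therefore returns the same coefficients for $\mathcal S(A^\lambda,M)$, with the same error.

By (10) for $A$, this error is at least $M^{1/p}/36$. By (9) for $A^\lambda$,

$$m^{-\gamma}\|f\|_{\mathcal A^\alpha_s}\lesssim r^{1/s}M^{1/p+\beta-\gamma+2\varepsilon}=o(M^{1/p}).\qquad\square$$

*Proof of Theorem 4.2.* For each $\ell\ge2$, code the formulas of Proposition 4.2 by the binary words of a fixed length $2^{O(\ell)}$, with invalid words standing for a fixed formula. Pad the matrices $A_\varphi$ with zero rows and columns so that their dimensions depend only on $\ell$.

Let $\mathcal S_{p,q}$ be the $\ell_p$ direct sum of the bases $\mathcal S(A_\varphi,2^{\ell^3})$, ordered first by $\ell$ and then by the code. It is a rational Schauder basis. It satisfies (8), since $p<q$. The element $f_\varphi$ given by Proposition 4.1 has the same errors $\sigma_m$ in the sum as in its own block. The padding makes the position of that block easy to calculate, so a presentation of $f_\varphi$ can be computed in time $2^{O(\ell^5)}$.

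*1 ⇒ 2 and 3.* Every $\gamma\le\beta$ is attainable and certifiable by Proposition 3.1. Let $\gamma>\beta$. Since $K=M^{o(1)}$, Propositions 4.1 and 4.2 give

$$\|f_\varphi\|_{\mathcal A^\alpha_s}\le M^{1/p+\beta+o(1)}\ \text{ if }\varphi\text{ is satisfiable},\qquad\sigma_{M/2}(f_\varphi)\ge M^{1/p-o(1)}\ \text{ if not}.$$

If $\gamma$ is attainable, run the algorithm with $m=M/2$ and evaluate its error. The error is at most $M^{1/p+\beta-\gamma+o(1)}$ in the first case and at least $M^{1/p-o(1)}$ in the second.

If $\gamma$ is certifiable, then $\mathcal N\le M^{1/p+\beta+o(1)}$ in the first case and $\mathcal N\ge M^{1/p+\gamma-o(1)}$ in the second.

Either way, comparison with a fixed rational power of $M$ decides satisfiability for all large $\ell$. This takes time $\exp(\ell^{O(1)})$, contrary to 1.

*2 or 3 ⇒ 1.* Suppose $\mathrm{NP}\subset\mathrm{QP}$. For a presented $f$ with more than $m$ terms we have $\sigma_m(f)\gtrsim c^\star_{m+1}(f)$. Hence there is a near-best $m$-term approximant, supported in $J$, whose coefficients have polynomially many digits. Its error can be evaluated to the required accuracy in polynomial time.

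Binary search on the error, followed by a search digit by digit, finds such an approximant with polynomially many NP queries. So $\alpha$ is both attainable and certifiable. Since $\alpha>\beta$, conditions 2 and 3 fail. $\square$

## 5. A sparse linear system for satisfiability

This section proves Proposition 4.2. We represent partial solutions of $\varphi$ by their images under a lossless expander, as in sparse recovery [4]. We combine them by testing rows and columns, as for product codes.

Let $r=\ell^3$, so that $M=2^r$. Let $D$ be the least power of 2 with $D\ge16r2^\ell$. Let $G$ be the additive group of polynomials of degree less than $2^\ell$ over the field $\mathbb F_D$. Fix an irreducible polynomial $P$ of degree $2^\ell$ over $\mathbb F_D$; one can be found in time $2^{O(\ell)}$ [18]. For $a\in G$ and $t\in\mathbb F_D$, put

$$H_t(a):=\big((a^{2^i}\bmod P)(t)\big)_{0\le i<2r},\qquad\Gamma(a):=\{(t,H_t(a)):t\in\mathbb F_D\}.$$

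Each $H_t$ is additive, because the characteristic is 2. Each $\Gamma(a)$ is a $D$-element subset of $Y:=\mathbb F_D^{2r+1}$, and $|Y|=2^{O(\ell^4)}$. Write $\Gamma(E)=\bigcup_{a\in E}\Gamma(a)$.

Guruswami, Umans and Vadhan [13, Theorem 3.3, with $h=2$] proved that $|\Gamma(E)|\ge(D-2r(2^\ell-1))|E|$ whenever $|E|\le2^{2r}$. In particular,

$$|\Gamma(E)|\ge\tfrac78D|E|\qquad\text{for }|E|\le M^2. \tag{13}$$

Let $e_a$ be the unit vectors of $\mathbb R^G$, and define $\Phi:\mathbb R^G\to\mathbb R^Y$ by $\Phi e_a=\mathbf 1_{\Gamma(a)}$. Operator norms in this section are taken on $\ell_1$, so $\|\Phi\|=D$. For $E\subset G$ we regard $\mathbb R^E$ as a subspace of $\mathbb R^G$.

Next we write $\varphi$ as a sum problem. Assign a distinct monomial of $G$ to each occurrence of a literal, and form the following subsets of $G$.

- For each variable, take the sums of the occurrences made true by its two possible values.
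- For each clause, take the seven non-empty sums of its three occurrences.

Adding copies of $\{0\}$, we obtain sets $S_1,\dots,S_{2^\ell}$ such that

$$\varphi\text{ is satisfiable}\iff0\in S_1+\dots+S_{2^\ell}. \tag{14}$$

We need three lemmas.

**Lemma 5.1.** *Let $E\subset G$ and $W\subset Y$ satisfy $|\Gamma(E')\cap W|\ge\frac34D|E'|$ for all $E'\subset E$. There is a linear map $\Psi:\mathbb R^Y\to\mathbb R^E$, depending only on the coordinates in $W$, with $\|\Psi\|\le2/D$ and $\Psi\Phi\mu=\mu$ for $\mu\in\mathbb R^E$.*

By (13), the lemma applies with $W=Y$ whenever $|E|\le M^2$.

**Lemma 5.2.** *Let $z\in\mathbb R^Y$ and $\|\mu\|_0\le M^2$. Some coordinate restriction $\mu_1$ of $\mu$ satisfies $\|\mu_1\|_0\le\|z\|_0$ and $\|z-\Phi\mu_1\|_1\le3\|z-\Phi\mu\|_1$.*

**Lemma 5.3.** *Let $S$ be the sum of $2^j$ consecutive sets $S_i$. In time $|Y|^{O(j+1)}$ one can compute matrices $A$ and $B$ on a common set of variables, with the rows of $B$ indexed by $Y$. Their entries are $0,\pm1$, each variable occurs in at most $D$ rows in total, and:*

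1. *For every $a\in S$ there is a zero-one vector $x$ with $\|x\|_0\le D(3D)^j$, $Ax=0$ and $Bx=\Phi e_a$.*
2. *For every real $x$ with $\|x\|_0\le M$ there is $\mu\in\mathbb R^S$ with $\|\mu\|_0\le\|x\|_0$ and $\|Bx-\Phi\mu\|_1\le18^j\|Ax\|_1$.*

*Proof of Lemma 5.1.* By Hall's theorem there are disjoint sets $N_a\subset\Gamma(a)\cap W$, $a\in E$, each of size $3D/4$. Put $\Psi_0z(a)=D^{-1}\sum_{y\in N_a}z(y)$, so that $\|\Psi_0\|\le1/D$. The vector $\Psi_0\Phi e_a$ equals $3/4$ at $a$. Its other entries are non-negative and sum to at most $1/4$. Hence $\|\mathrm{Id}-\Psi_0\Phi\|\le1/2$ on $\mathbb R^E$, and we take $\Psi=(\Psi_0\Phi|_{\mathbb R^E})^{-1}\Psi_0$. $\square$

*Proof of Lemma 5.2.* Let $E$ and $T$ be the supports of $\mu$ and $z$. Choose $E_1\subset E$ maximizing

$$\tfrac34D|E_1|-|\Gamma(E_1)\setminus T|.$$

The maximum is non-negative, so (13) gives $|E_1|\le8|T|/D\le|T|$. Put $W=Y\setminus(T\cup\Gamma(E_1))$. By maximality, $|\Gamma(E')\cap W|\ge\frac34D|E'|$ for all $E'\subset E\setminus E_1$.

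Let $\mu_1$ be the restriction of $\mu$ to $E_1$, and let $\mu_2=\mu-\mu_1$. On $W$ we have $\Phi\mu_2=\Phi\mu-z$. Lemma 5.1 gives

$$\|\Phi\mu_2\|_1\le D\|\mu_2\|_1\le2\|\Phi\mu-z\|_1,$$

and the triangle inequality finishes the proof. $\square$

*Proof of Lemma 5.3.* For $j=0$, let $B$ be the restriction of $\Phi$ to $\mathbb R^S$, and let $A$ have no rows.

Suppose that $S=S'+S''$, and that $(A',B')$ and $(A'',B'')$ have been built for $S'$ and $S''$ at level $j$. The new variables are

$$x=\big(Z,\{x'_y\}_{y\in Y},\{x''_y\}_{y\in Y}\big),\qquad Z\in\mathbb R^{Y\times Y}.$$

The vector $Ax$ lists, for all $y\in Y$,

$$A'x'_y,\qquad Z(\cdot,y)-B'x'_y,\qquad A''x''_y,\qquad Z(y,\cdot)-B''x''_y.$$

We set $Bx=\Pi Z$, where

$$\Pi Z(t,w):=\sum_{w'+w''=w}Z\big((t,w'),(t,w'')\big).$$

Each entry of $Z$ occurs in at most three rows, and the other variables occur as often as before. The bound on the time follows by induction. With the entrywise $\ell_1$ norm on matrices, $\Pi$ increases neither $\|\cdot\|_1$ nor $\|\cdot\|_0$. By the additivity of $H_t$,

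$$\Pi(\Phi e_{a'}\otimes\Phi e_{a''})=\Phi e_{a'+a''}. \tag{15}$$

To prove 1, write $a=a'+a''$ and take $Z=\Phi e_{a'}\otimes\Phi e_{a''}$. Use the vectors from level $j$ for its $D$ non-zero columns and its $D$ non-zero rows, and zero elsewhere. The number of ones is at most $D^2+2D\cdot D(3D)^j\le D(3D)^{j+1}$.

To prove 2, apply the induction hypothesis to each $x'_y$ and each $x''_y$. We obtain $\mu'_y\in\mathbb R^{S'}$ and $\mu''_y\in\mathbb R^{S''}$ such that the numbers

$$\eta'=\sum_y\|Z(\cdot,y)-\Phi\mu'_y\|_1,\qquad\eta''=\sum_y\|Z(y,\cdot)-\Phi\mu''_y\|_1$$

satisfy $\eta'+\eta''\le18^j\|Ax\|_1$.

The union $E'$ of the supports of the $\mu'_y$ has at most $\sum_y\|x'_y\|_0\le M$ elements. The same holds for the corresponding set $E''$. Let $\Psi'$ and $\Psi''$ be given by Lemma 5.1 for $E'$ and $E''$, and put $Q'=\Phi\Psi'$ and $Q''=\Phi\Psi''$. These maps have norm at most 2. The first fixes every $\Phi\mu'_y$ and the second fixes every $\Phi\mu''_y$. Therefore

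$$\|Z-Q'ZQ''^{\,T}\|_1\le\|Z-Q'Z\|_1+2\|Z-ZQ''^{\,T}\|_1\le3\eta'+6\eta''.$$

The matrix $Q'ZQ''^{\,T}$ is a linear combination of the tensors $\Phi e_{a'}\otimes\Phi e_{a''}$ with $a'\in E'$ and $a''\in E''$. By (15), $\Pi$ maps it to $\Phi\mu$ for some $\mu$ supported on $E'+E''\subset S$. Thus

$$\|\mu\|_0\le M^2,\qquad\|Bx-\Phi\mu\|_1\le6\cdot18^j\|Ax\|_1.$$

Since $\|Bx\|_0\le\|x\|_0$, Lemma 5.2 with $z=Bx$ completes the induction. $\square$

*Proof of Proposition 4.2.* Apply Lemma 5.3 to $S=S_1+\dots+S_{2^\ell}$. Add a new first variable $\xi$, and put

$$A_0(\xi,x):=(Ax,\ Bx-\xi\Phi e_0).$$

If $\varphi$ is satisfiable, then by (14) the kernel of $A_0$ contains a zero-one vector with $\xi=1$ and $2^{O(\ell^2)}$ ones.

If it is not, then $0\notin S$. Let $\|x\|_0\le M$, and take $\mu$ from Lemma 5.3. Since $M+1\le M^2$, Lemma 5.1 gives

$$|\xi|\le\|\mu-\xi e_0\|_1\le\|\Phi(\mu-\xi e_0)\|_1\le18^\ell\|A_0(\xi,x)\|_1. \tag{16}$$

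It remains to shorten the rows. For each row with more than three terms, place its terms at the leaves of a balanced binary tree, and introduce a new variable at each inner node. Replace the row by the forms "left child + right child − node", together with the form consisting of the root variable. In the resulting matrix $A_1$, each row has at most 3 non-zero entries and each column at most $D$.

The new forms add up to the old row, so (16) remains true for $A_1$. A kernel vector of $A_0$ extends to one of $A_1$ by taking partial sums. The trees have depth $O(\ell^5)$, so this multiplies the $\ell_1$ norm by $O(D\ell^5)$. The extension of our zero-one vector has integer entries, so its $\ell_1$ norm also bounds the size of its support.

The matrix $A_\varphi=A_1/D$ is contractive and has the required properties. $\square$

## 6. Examples

We first consider arbitrary Schauder bases of a Hilbert space.

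**Corollary 1.** *Let $\alpha>0$ and $\beta_0=\max\{\alpha-\frac12,\frac\alpha2\}$. For every quasi-normed Schauder basis of a Hilbert space, the pursuit of Proposition 3.1 reaches on $\mathcal A^\alpha_s$ some rate greater than $\beta_0$. If $\mathrm{NP}\not\subset\mathrm{QP}$ and $\alpha$ is rational, then for every $\gamma>\beta_0$ there is a rational basis of this kind for which $\gamma$ is neither attainable nor certifiable.*

*Proof.* By [12], (2) holds for some finite $q\ge2$. For $p=2$, the exponent (4) decreases strictly to $\beta_0$ as $q\to\infty$. Apply Proposition 3.1, and Theorem 4.2 with $q$ large. $\square$

For large rates, the simplest method is already optimal.

**Corollary 2.** *Let $1<p<q<\infty$ and $\alpha\ge1/q'$ be rational, and assume $\mathrm{NP}\not\subset\mathrm{QP}$. On $\mathcal A^\alpha_s(\mathcal S_{p,q})$, keeping the $m$ largest coefficients gives the best attainable rate. The Lorentz space $\mathcal K^{\tau_q}_\infty$ of Theorem 1.1 gives the best certifiable rate.*

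*Proof.* Here $\beta=\alpha-\delta>0$. Theorem 1.1 gives $\mathcal A^\alpha_s\hookrightarrow\mathcal K^{\tau_q}_\infty\hookrightarrow\mathcal A^\beta_\infty$. In particular $c_k^\star(f)\lesssim k^{-\alpha-1/q}\|f\|_{\mathcal A^\alpha_s}$, so by (3) the thresholding error is $\lesssim m^{-\beta}\|f\|_{\mathcal A^\alpha_s}$. Apply Theorem 4.2. $\square$

Finally, the relaxed error gives a complete characterization in some cases where Theorem 1.1 leaves a gap.

**Corollary 3.** *If $X$ has type 2 and (2) holds with $q=2$, then, with $p=2$ in (5),*

$$\sigma_{2m}(f)\lesssim\rho_m(f)\lesssim\sigma_m(f),$$

*and $\mathcal A^\alpha_s(\mathcal S)=\mathcal R^\alpha_s(\mathcal S)$ for all $\alpha$ and $s$.*

*Proof.* This is Theorem 3.1 with $p=q=2$. $\square$

**Remark 6.1.** In a Hilbert space it is therefore the lower estimate (2) that decides. For $q=2$ there is no loss, whatever the upper estimate may be. For every rational $q>2$, if $\mathrm{NP}\not\subset\mathrm{QP}$, the basis $\mathcal S_{2,q}$ admits no efficiently computable characterization of its approximation classes, although it has an upper $\ell_2$ estimate.

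**Remark 6.2.** Corollary 3 covers the trigonometric system in $L_r$ for $2\le r<\infty$. For $1<r<2$, Theorem 3.1 applies with $p=2$ and $q=r'$, by the Hausdorff–Young inequality. The method of Section 3 thus gives an error $\lesssim\sigma_n(f)$ with $2n$ terms in the first case, using random sampling, and with $O(n^{2/r})$ terms in the second. The bounds of [19] for the Chebyshev greedy algorithm are $O(n\log n)$ and $O(n^{r'-1}\log n)$ terms. We do not claim that $n^{2/r}$ is optimal for this particular basis.
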